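# Continuous Record Risk Bounds for Change-Point Models with Unknown Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear regression with one break, sampled on a fine grid over a fixed span, we find the exact cost of not knowing the volatility path of the errors. The variance may move arbitrarily between bounds whose ratio is $K$, and is sampled $m$ times between moves; $m=1$ imposes no regularity. Dating errors are measured by the cumulated squared signal-to-noise ratio. Under shrinking shifts, the minimax mean squared error converges to $16\zeta(3)\Phi_m(K)^2$, where $16\zeta(3)$ is its value with known volatility and $\Phi_m(K)$ solves a Fisher information problem over normal scale mixtures. As $K$ grows, $\Phi_1(K)\sim c_*K^{1/4}$, $\Phi_2(K)=\frac14\log K+O(1)$, and $\Phi_m(K)\to m/(m-2)$ for $m\geq3$. Least-squares can lose a factor larger than $K/4$ for every $m$. We give an estimator that attains the bound without knowing $K$, and confidence sets with exact asymptotic coverage uniformly over volatility paths. We also obtain the minimax rate when $K$ increases with the sample size.

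## 1 Introduction

For a linear regression with one break, we determine how much precision about the break date is lost when the volatility of the errors is unknown and may change abruptly and often. The data are $T$ increments of a continuous-time model, recorded at intervals of length $h$ over a fixed span $[0,N]$. We ask what the best estimator achieves against the worst volatility path, and how the answer changes when the path is sampled more finely.

The limit theory for the break date under shrinking shifts goes back to Ibragimov and Has'minskii (1981), Picard (1985) and Yao (1987), and for regressions to Bai (1997). In its standard form, the variance is constant on each side of the break. Casini and Perron (2018), hereafter CP, let the variance near the break exceed its level elsewhere by a factor of order $h^{-1/2}$. They argued that the local signal-to-noise ratio governs the uncertainty about the date, and that precision owes more to the span than to the number of observations. Their analysis concerns least-squares and one shape of volatility burst. It leaves open how much of the damage done by bursts is unavoidable.

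Part of the damage is information that the noise destroys even when the path is known. We set that part aside by measuring errors on the time scale of the cumulated squared signal-to-noise ratio. Suppose that the variance lies in $[1,K]$ and is constant over spells of $m$ observations, but is otherwise arbitrary. We show that ignorance of the path stretches the minimax error by exactly a factor $\Phi_m(K)$, and that as $K\to\infty$,

$$
\Phi_1(K)\sim c_*K^{1/4},\qquad \Phi_2(K)=\tfrac14\log K+O(1),\qquad \Phi_m(K)\to\frac{m}{m-2}\quad(m\geq3),
$$

with $0.84<c_*<1.23$. The sampling frequency therefore matters a great deal. A second observation per spell turns a polynomial loss into a logarithmic one, and a third makes the loss at most three, however high the bursts. The corresponding factor for least-squares is $(K+1)^2/(4K)$ at every frequency.

Earlier results on break dates either restrict the variances or use only an upper bound on them. Ritov (1990) obtained efficient estimates for unknown distributions that are identical within regimes. Pein, Sieling and Munk (2017) let the variance change at the breaks. Harris, Kew and Taylor (2020) studied feasible weighted least-squares when volatility is a fixed function of rescaled time. The optimal localization rates of Verzelen et al. (2023) are expressed through a common noise level.

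The closest work concerns a common mean. For that problem, $m/(m-2)$ is the asymptotic variance ratio of the estimator of Bartlett (1936) and Neyman and Scott (1948), and we claim no novelty for this number. Liang and Yuan (2020) and Compton and Valiant (2024) found, up to logarithmic factors, a fourth-root threshold for the number of precise observations hidden among noisy ones. Our least favorable mixture for $m=1$ uses their idea. Compton and Valiant also showed that two coordinates sharing a variance give the known-variance rate up to logarithmic factors. Our contributions are the exact minimax risk for the break date, the sharp growth of the factor for $m=1$ and $m=2$, and rates with no logarithmic gap. The method borrows least informative distributions from Huber (1964), the empirical Bayes treatment of incidental parameters from Bickel and Klaassen (1986), and score estimation from Cox (1985) and Hyvärinen (2005).

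Section 2 sets out the model. Section 3 gives the convergence rate when the variances may increase with $T$, and Section 4 the exact asymptotic risk. Section 5 constructs an efficient estimator and compares it with least-squares. Section 6 treats confidence sets and Section 7 concludes. All proofs are in the Supplement.

## 2 Model and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\Rightarrow$ for weak convergence and $\triangleq$ for a definition. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

As in CP, the data come from

$$
dY_t=\beta_1'\,dX_t+\mathbf 1\{t>N_b^0\}\,\delta'\,dX_t+\sigma_{e,t}\,dW_{e,t},\qquad 0\le t\le N,
$$

where $X$ is a $p$-dimensional continuous semimartingale. Let $\beta_2\triangleq\beta_1+\delta$. A partial structural change is the case where some entries of $\delta$ vanish. We take the Wiener process $W_e$ independent of $(X,\sigma_e)$ and condition on the latter pair, so the volatility may depend on the regressors in any way. With $h=N/T$ and $N_b^0=T_b^0h$, dividing the increments by $\sqrt h$ gives

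$$
y_k=x_k'\beta_1+x_k'\delta\,\mathbf 1\{k>T_b^0\}+\sigma_k\varepsilon_k,\qquad k=1,\dots,T. \tag{2.1}
$$

Here the $\varepsilon_k$ are i.i.d. $\mathscr N(0,1)$ and $\sigma_k^2=h^{-1}\int_{(k-1)h}^{kh}\sigma_{e,t}^2dt$. We allow $x_k$ to contain a constant, which corresponds to a drift in $Y$.

Fix $m\geq1$ and let $T=mn$. The $i$th *spell* consists of observations $(i-1)m+1,\dots,im$. Its responses form $\mathbf y_i\in\mathbb R^m$ and its regressors the $m\times p$ matrix $\mathbf X_i$. Let $l\triangleq\lceil\log^2T\rceil$.

**Assumption 2.1.** *For a constant $C_X$ and all large $T$, $\max_k|x_k|^2\le C_X\log T$, and for every run of $l$ consecutive spells the eigenvalues of $l^{-1}\sum_i\mathbf X_i'\mathbf X_i$ lie in $[1/C_X,C_X]$.*

**Assumption 2.2.** *For fixed $\tau\in(0,1/2)$ and $\gamma\in(0,1/4)$, we have $\tau T\le T_b^0\le(1-\tau)T$ and $|\delta|=\delta_T$, where $T^{\gamma-1/2}\le\delta_T\le T^{-\gamma}$.*

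**Assumption 2.3.** *In spell $i$, $\sigma_k^2=v_i$, where $v_1,\dots,v_n$ are arbitrary unknown numbers in $[1,K]$.*

Assumption 2.1 holds for a shift in mean. It also holds with probability tending to one for an Itô semimartingale with bounded drift whose spot covariance has eigenvalues bounded away from zero and infinity. In that case the $x_k$ are conditionally sub-Gaussian, and Bernstein's inequality for martingales bounds the failure probability of each run by $Ce^{-cl}$. Assumption 2.2 covers CP's shifts of order $h^{1/4}$. No estimator below uses $\delta_T$. For $m=1$, Assumption 2.3 only bounds the variances.

We denote by $\Theta_T(K)$ the set of all $(\beta_1,\delta,T_b^0,\sigma)$ that satisfy Assumptions 2.2–2.3. The distance between two dates is

$$
d(s,t)\triangleq\sum_{k=\min(s,t)+1}^{\max(s,t)}\frac{(x_k'\delta)^2}{\sigma_k^2}. \tag{2.2}
$$

This is twice the Kullback–Leibler divergence between the two models. With constant variance and stationary regressors, it reduces asymptotically to the usual normalization of the dating error. It holds an estimator to the precision that the actual path permits, whereas a loss in calendar time would be governed by the uniformly noisy path.

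Finally, let $W$ be a two-sided standard Wiener process, and set

$$
\mathscr V(s)\triangleq W(s)-\frac{|s|}{2},\qquad \xi\triangleq\frac{\int s\,e^{\mathscr V(s)}ds}{\int e^{\mathscr V(s)}ds}.
$$

It is known that $\mathbb E(\operatorname{argmax}\mathscr V)^2=26$ and $\mathbb E\xi^2=16\zeta(3)\approx19.23$ [cf. Ibragimov and Has'minskii (1981) and Rubin and Song (1995)].

## 3 Convergence Rate under Increasing Variances

In this section $K\in[1,\infty]$ may depend on $T$, and the variance need not be constant within spells. Fix $K_0\geq1$ and let $n_0\triangleq\lfloor\tau n/2\rfloor$.

**Assumption 3.1.** *(i) $1\le\sigma_k^2\le K$ for all $k$; (ii) two variances in the same spell differ by a factor of at most $K_0$; (iii) $\sigma_k^2\le K_0$ in the first and last $n_0$ spells.*

Let $\Theta_T^*(K)$ be the parameter set defined by Assumptions 2.2 and 3.1. Part (iii) keeps the bursts away from the ends of the sample, which we use to estimate the coefficients. Let $\widetilde\beta_1$ and $\widetilde\beta_2$ be the least-squares estimates from the first and last $n_0$ spells. For the remaining spells, set

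$$
\widetilde\delta\triangleq\widetilde\beta_2-\widetilde\beta_1,\qquad b_i\triangleq\mathbf X_i\widetilde\delta,\qquad r_i\triangleq\mathbf y_i-\tfrac12\mathbf X_i(\widetilde\beta_1+\widetilde\beta_2). \tag{3.1}
$$

Let $\widetilde K\triangleq\max\{1,\min(K,T|\widetilde\delta|^2)\}$. Put $\eta=\widetilde K^{-1/4}$ if $m=1$ and $\eta=0$ otherwise. Define

$$
\psi^\circ(r)\triangleq\frac{r}{1+|r|^2}+\eta\frac{r}{|r|},\qquad \check T_b\triangleq m\cdot\underset{n_0\le j\le n-n_0}{\operatorname{argmin}}\ \sum_{i=n_0+1}^{j}b_i'\psi^\circ(r_i).
$$

The rates involve

$$
\varrho_1(K)\triangleq K^{1/4},\qquad \varrho_2(K)\triangleq1+\log K,\qquad \varrho_m(K)\triangleq1\quad(m\geq3).
$$

**Theorem 3.1.** *Let Assumption 2.1 hold and put $K^*\triangleq\min(K,T\delta_T^2)$. There are positive constants $c$, $C$ and $T_0$, not depending on $K$, such that for $T\geq T_0$,*

$$
c\,\varrho_m(K^*)^2\le\inf_{\overline T_b}\sup_{\Theta_T^*(K)}\mathbb E\,d(\overline T_b,T_b^0)^2\le\sup_{\Theta_T^*(K)}\mathbb E\,d(\check T_b,T_b^0)^2\le C\varrho_m(K^*)^2,
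$$

*where the infimum is over all estimators.*

CP's orders of magnitude are $\delta_T\asymp T^{-1/4}$ and $K\asymp T^{1/2}$, for which the two terms in $K^*$ balance. If variances of this size may occur anywhere in the interior of the sample, the minimax error is of order $T^{1/8}$, $\log T$ and $1$ for $m=1$, $m=2$ and $m\geq3$, respectively.

The estimator $\check T_b$ uses the lower bound on the variance, which is normalized to one. It uses $K$ only when $m=1$. If consecutive variances differ by a bounded factor, one may group the observations in threes. The risk of $\check T_b$ is then bounded, whatever the number and height of the bursts.

## 4 Minimax Risk under a Continuous Record

We now fix $K<\infty$ and find the exact constant. Let $\phi_v$ be the density of $\mathscr N(0,vI_m)$. For a measure $G$ on the variances, define

$$
f_G\triangleq\int\phi_v\,dG(v),\qquad J(G)\triangleq\int_{\mathbb R^m}\frac{|\nabla f_G|^2}{f_G},\qquad F(G)\triangleq\int\frac{dG(v)}{v}.
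$$

Suppose that the variance of a spell is drawn from $G$. The information about a unit shift is $F(G)$ if the draw is revealed and $J(G)/m$ if it is hidden. Let

$$
\Phi_m(K)\triangleq\max\left\{\frac{mF(G)}{J(G)}:\ G\text{ a probability measure on }[1,K]\right\}. \tag{4.1}
$$

**Theorem 4.1.** *Under Assumption 2.1, for fixed $m\geq1$ and $1\le K<\infty$,*

$$
\lim_{T\to\infty}\ \inf_{\overline T_b}\ \sup_{\Theta_T(K)}\mathbb E\,d(\overline T_b,T_b^0)^2=16\zeta(3)\,\Phi_m(K)^2.
$$

*The limit is the same if $\beta_1$ and $\delta$ are known.*

When the path is known, one can divide (2.1) by $\sigma_k$ and apply the theorem with $K=1$, which gives $16\zeta(3)$. Hence $\Phi_m(K)$ is exactly the cost of not knowing the path. The proof shows that i.i.d. variances are least favorable. No arrangement of bursts around the break does more harm.

**Theorem 4.2.** *(i) $\Phi_1(K)\le\sqrt6\,K^{1/4}$ for all $K$, and $K^{-1/4}\Phi_1(K)$ converges as $K\to\infty$ to a constant $c_*\in[2^{-1/4},\sqrt{3/2}]$.*

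*(ii) $\frac14\log K\le\Phi_2(K)\le\frac14\log K+3.1$ for all $K$.*

*(iii) For $m\geq3$, $\Phi_m(K)$ increases to $m/(m-2)$ as $K\to\infty$.*

The constant $c_*$ is given by a variational formula in the Supplement; we have no closed form for it. To see the source of the fourth root, let a fraction $K^{-3/4}$ of the observations have variance one and the rest variance $K$. The quiet observations carry nearly all the information. They are hard to recognize, because a larger fraction, of order $K^{-1/2}$, of the noisy ones have small residuals by chance. With spells of length $m$, that chance falls to order $K^{-m/2}$.

For a break in the drift of $Y$, the distance (2.2) between two spell boundaries does not depend on how finely the spells are sampled. Finer sampling is then of no asymptotic value when the volatility is known. Theorems 4.1–4.2 give its value when the volatility is unknown.

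## 5 Feasible Efficient Estimation

### 5.1 An Estimator that Attains the Bound

The individual variances cannot be estimated consistently. We instead estimate the score of their mixture over short blocks, and then change the time scale to the realized variation of the criterion.

Let $\psi_1=0,\psi_2,\dots$ enumerate the vector fields $\psi(r)=r\,e^{-|r|^2}P(e^{-|r|^2})$, where $P$ is a polynomial with rational coefficients. With $L_T\triangleq1+\log\log T$, let $\Psi_T$ consist of the $\psi_q$ such that $q\le L_T$ and $\sup|\psi_q|+\sup|\operatorname{div}\psi_q|\le L_T$.

**Algorithm 1.**

1. Compute (3.1). Divide the spells $n_0<i\le n-n_0$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_M$ of $l$ spells, discarding any remainder.
2. In block $j$, let $\widehat\psi_j$ be the first element of $\Psi_T$ that maximizes $\sum_{i\in\mathcal B_j}|b_i|^2\{2\operatorname{div}\psi(r_i)-|\psi(r_i)|^2\}$. Set $\Xi_j\triangleq\sum_{i\in\mathcal B_j}b_i'\widehat\psi_j(r_i)$.
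3. Set $S_j\triangleq-\sum_{i\le j}\Xi_i$ and $H_j\triangleq\sum_{i\le j}\Xi_i^2$. Let $\widehat S(s)\triangleq S_j$ for $H_{j-1}<s\le H_j$.
4. Let $\overline H$ be the mean of the density proportional to $e^{\widehat S}$ on $(0,H_M]$. Let $\widehat T_b$ be the last date of the block $\widehat\jmath$ with $H_{\widehat\jmath-1}<\overline H\le H_{\widehat\jmath}$. If $H_M=0$, take $\widehat\jmath=1$.

Up to a constant, $-2S_j$ is a weighted sum of squared residuals for a break after block $j$, with weights that estimate the conditional mean of $1/v_i$ given $|r_i|$. Step 4 takes a quasi-posterior mean [cf. Ibragimov and Has'minskii (1981) and Casini and Perron (2021)]. The algorithm does not use $K$.

**Proposition 5.1.** *Under Assumption 2.1, for every fixed $K$,*

$$
\limsup_{T\to\infty}\ \sup_{\Theta_T(K)}\mathbb E\,d(\widehat T_b,T_b^0)^2\le16\zeta(3)\,\Phi_m(K)^2.
$$

The set $\Psi_T$ is chosen to keep the proof short. We make no claim about its small-sample performance.

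### 5.2 Comparison with Least-Squares

**Proposition 5.2.** *Let $x_k=1$ and let $\widehat T_b^{\mathrm{LS}}$ be the least-squares date. For every $m$ and $K$,*

$$
\liminf_{T\to\infty}\ \sup_{\Theta_T(K)}\mathbb E\,d(\widehat T_b^{\mathrm{LS}},T_b^0)^2\geq26\left\{\frac{(K+1)^2}{4K}\right\}^2.
$$

The term in braces is the Kantorovich constant, familiar from the theory of incorrect weights [cf. Tukey (1948)]. If the volatility can rise tenfold, so that $K=100$, it is about 25.5. Theorem 4.2 bounds $\Phi_m(100)$ by 7.8, 4.3 and 3 for $m=1,2,3$.

## 6 Confidence Sets from Regions of High Density

Let $c_\alpha\triangleq-\log(1-\sqrt{1-\alpha})$, and let $\mathcal C_\alpha$ contain all dates in the blocks $j$ with $S_j\geq\max_iS_i-c_\alpha$. This corresponds to a highest density region of the quasi-posterior in Algorithm 1. The critical value is that of the likelihood ratio sets of Siegmund (1988) and Eo and Morley (2015).

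**Proposition 6.1.** *Under Assumption 2.1, for every fixed $K$, $P(T_b^0\in\mathcal C_\alpha)\to1-\alpha$ uniformly over $\Theta_T(K)$, and*

$$
\limsup_{T\to\infty}\ \sup_{\Theta_T(K)}\mathbb E\sum_{k\in\mathcal C_\alpha}\frac{(x_k'\delta)^2}{\sigma_k^2}\le\Phi_m(K)\,\mathbb E\,\mathrm{Leb}\{s:\mathscr V(s)\geq\max\mathscr V-c_\alpha\}.
$$

Thus one critical value serves for all volatility paths, including those that change at the break. The expected size exceeds that of the known-volatility likelihood ratio set by a factor of at most $\Phi_m(K)$.

## 7 Conclusions

We found the exact asymptotic cost of unknown volatility for dating a break. It is polynomial in the height of the bursts with one observation per volatility spell, logarithmic with two, and bounded with three or more. The exact constant is proved for a fixed variance ratio and a known grid of spells; for increasing ratios we obtained the exact order. Leverage effects and fixed shifts are not covered.

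---

# Supplemental Material

## S.A Mathematical Proofs

### S.A.1 Notation and Standard Results

The positive constants $c$ and $C$ may change between occurrences. In the proofs of Theorems 3.1 and 4.2 they do not depend on $K$. Terms $o(1)$ are uniform in the parameters and in the spell or block index. We write $\psi_G\triangleq-\nabla f_G/f_G$, and $\langle\cdot,\cdot\rangle_G$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(f_G)$. Thus $J(G)=\|\psi_G\|_G^2$. We use two standard results.

*Ville's inequality.* A nonnegative supermartingale started at one ever reaches $e^x$ with probability at most $e^{-x}$.

*Invariance principle* [cf. Prokhorov (1956)]. Let $\chi_j$ be a triangular array of row-wise independent variables, and let $I_j\geq0$ be constants with $\max_jI_j\to0$. Suppose that, uniformly in $j$,

$$
\mathbb E\chi_j=-\tfrac12I_j(1+o(1)),\qquad \mathbb E\chi_j^2=I_j(1+o(1)),\qquad \mathbb E|\chi_j|^3=o(I_j). \tag{S.1}
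$$

Then the step process that jumps by $\chi_j$ at time $I_1+\dots+I_j$ converges weakly to $W(s)-s/2$, in the uniform metric on compact subsets of its limiting time range.

### S.A.2 Preliminary Lemmas

**Lemma S.A.1.** *(i) If $G$ is a probability measure with compact support in $(0,\infty)$, then $m/\int v\,dG\le J(G)\le mF(G)$. (ii) On the probability measures on $[1,K]$, $J$ is weakly continuous, so the maximum in (4.1) exists. Moreover, $\sup_G\min_{\psi\in\Psi_T}\|\psi-\psi_G\|_G\to0$.*

*Proof.* We have $\nabla f_G(r)=-r\int v^{-1}\phi_v(r)\,dG$. By the Cauchy–Schwarz inequality,

$$
\frac{|\nabla f_G(r)|^2}{f_G(r)}\le|r|^2\int v^{-2}\phi_v(r)\,dG, \tag{S.2}
$$

and the right side integrates to $mF(G)$. Also $m=\langle r,\psi_G\rangle_G\le(m\int v\,dG)^{1/2}J(G)^{1/2}$. This proves (i).

On $[1,K]$, the bound (S.2) is at most $C|r|^2e^{-|r|^2/(2K)}$, so $J$ is continuous by dominated convergence. For each $\psi=\psi_q$, integration by parts gives

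$$
\langle\psi,\psi_G\rangle_G=\int(\operatorname{div}\psi)f_G=\iint v^{-1}r'\psi(r)\phi_v(r)\,dr\,dG. \tag{S.3}
$$

Hence $G\mapsto\|\psi_q-\psi_G\|_G^2$ is continuous. The field $\psi_G(r)$ equals $r$ times a bounded function of $t=e^{-|r|^2}$. The functions $tP(t)$ are dense in $L^2$ of any finite measure on $(0,1]$. Therefore $\min_{q\le q_0}\|\psi_q-\psi_G\|_G\downarrow0$ for each $G$ as $q_0\to\infty$, and Dini's theorem makes the convergence uniform. Each $\psi_q$ belongs to $\Psi_T$ for large $T$. $\square$

To handle the estimated coefficients, let

$$
Q\triangleq T\big(|\widetilde\beta_1-\beta_1|^2+|\widetilde\beta_2-\beta_2|^2\big),\qquad \mathcal E_T\triangleq\{Q\le T^\gamma\}.
$$

Given $(\widetilde\beta_1,\widetilde\beta_2)$, let $\widetilde P$ be the law that the spells $n_0<i\le n-n_0$ would have if these were the true coefficients, with the date and variances unchanged. Under $\widetilde P$, the $r_i$ are independent and Gaussian, with mean $-b_i/2$ before the break and $b_i/2$ after it.

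**Lemma S.A.2.** *The following hold on $\Theta_T(K)$ for fixed $K$, and on $\Theta_T^*(K)$ uniformly in $K$. (i) $P(Q>x)\le Ce^{-cx}$, and on $\mathcal E_T$ we have $|\widetilde\beta_1-\beta_1|+|\widetilde\beta_2-\beta_2|\le2T^{-\gamma/2}\delta_T$. (ii) If a variable $U$ satisfies $\widetilde P(U>x)\le Ce^{-cx}$ for all $x\geq0$ on $\mathcal E_T$, then $P(U>x,\mathcal E_T)\le C'e^{-c'x}$.*

*Proof.* Each $\widetilde\beta_j-\beta_j$ is centered Gaussian with covariance at most $CT^{-1}I_p$. Together with $\delta_T\geq T^{\gamma-1/2}$, this gives (i).

The estimates are independent of the middle spells. Given the estimates, the density of $P$ with respect to $\widetilde P$ is that of a Gaussian mean shift. Since $\sigma_k^2\geq1$, its second moment is at most $e^{2C_1Q}$ for a constant $C_1$. Thus

$$
P(U>x\mid\widetilde\beta_1,\widetilde\beta_2)\le e^{C_1Q}\widetilde P(U>x)^{1/2}.
$$

Use this bound when $Q\le cx/(4C_1)$, and (i) otherwise. $\square$

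Since $d\le CT$, the complement of $\mathcal E_T$ contributes $o(1)$ to every risk below. On $\mathcal E_T$ we have $|\widetilde\delta|=\delta_T(1+o(1))$ and $\max_i|b_i|\to0$.

For block $j$, let $B_j\triangleq\sum_{i\in\mathcal B_j}|b_i|^2$, and let $G_j$ put mass $w_i\triangleq|b_i|^2/B_j$ at $v_i$. Set $D_j\triangleq B_jF(G_j)$ and $I_j\triangleq B_jJ(G_j)/m$. Assumption 2.1, Lemma S.A.1 and (4.1) give

$$
B_j\asymp l\delta_T^2\to0,\qquad B_j/K\le I_j\le D_j\le B_j,\qquad D_j\le\Phi_m(K)I_j. \tag{S.4}
$$

**Lemma S.A.3.** *Fix $K$. Uniformly on $\Theta_T(K)$ and $\mathcal E_T$, $\max_j|\Xi_j|$ is bounded by a deterministic sequence tending to zero. For a block wholly before ($-$) or wholly after ($+$) the break,*

$$
\widetilde{\mathbb E}\,\Xi_j=\pm\tfrac12I_j(1+o(1)),\qquad \widetilde{\mathbb E}\,\Xi_j^2=I_j(1+o(1)).
$$

*Proof.* Drop the index $j$. First, $|\Xi|\le L_T\sqrt{lB}\le CL_Tl\,T^{-\gamma}\to0$.

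Let $\mathbb E_0$ refer to independent $r_i\sim\mathscr N(0,v_iI_m)$, and consider

$$
a_1(\psi)=\sum_iw_i\operatorname{div}\psi(r_i),\qquad a_2(\psi)=\sum_iw_i\frac{r_i'\psi(r_i)}{v_i},\qquad a_3(\psi)=\sum_iw_i|\psi(r_i)|^2.
$$

By (S.3), the first two have mean $\langle\psi,\psi_G\rangle_G$. The third has mean $\|\psi\|_G^2$. Since $\max_iw_i\le C/\log T$, each has variance at most $CL_T^4/\log T$. Let $R$ be the largest deviation of these three averages from their means over $\psi\in\Psi_T$. Then $\mathbb E_0R^2\le CL_T^5/\log T\to0$.

The field $\widehat\psi$ maximizes $2a_1-a_3$, whose mean is $J(G)-\|\psi-\psi_G\|_G^2$. Hence

$$
\|\widehat\psi-\psi_G\|_G^2\le\min_{\psi\in\Psi_T}\|\psi-\psi_G\|_G^2+6R.
$$

By Lemma S.A.1, both $\mathbb E_0a_2(\widehat\psi)$ and $\mathbb E_0a_3(\widehat\psi)$ equal $J(G)+o(1)$.

The choice of $\widehat\psi$ depends only on the norms $|r_i|$. Given the norms, the directions $r_i/|r_i|$ are independent and uniform under $\mathbb E_0$. With $\Delta\triangleq\sum_ib_i'r_i/v_i\sim\mathscr N(0,D)$, it follows that

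$$
\mathbb E_0\Xi=0,\qquad \mathbb E_0\Xi\Delta=\frac Bm\mathbb E_0a_2(\widehat\psi)=I(1+o(1)),\qquad \mathbb E_0\Xi^2=\frac Bm\mathbb E_0a_3(\widehat\psi)=I(1+o(1)).
$$

On the block, the density of $\widetilde P$ with respect to the centered law is $\Lambda=\exp(\pm\Delta/2-D/8)$. It satisfies

$$
\mathbb E_0(\Lambda-1)^2=e^{D/4}-1=O(B),\qquad \mathbb E_0(\Lambda-1\mp\Delta/2)^2=e^{D/4}-1-D/4=O(B^2).
$$

By the Cauchy–Schwarz inequality, $\mathbb E_0\Xi\Lambda=\pm\frac12\mathbb E_0\Xi\Delta+O(B^{3/2})$ and $|\mathbb E_0\Xi^2(\Lambda-1)|\le\sup|\Xi|\cdot O(B)=o(B)$. The lemma follows from $B\le KI$. $\square$

### S.A.3 Proof of Theorem 4.2

The ratio $F(G)/J(G)$ is unchanged if $G$ is multiplied by a constant or all variances are rescaled. We may therefore work with finite measures.

*Proof of part (i).* Let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R)$. With suprema over nonzero finite measures of compact support, define

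$$
A_1\triangleq\sup_{G\text{ on }[1,\infty)}\frac{F(G)}{\|f_G'\|_2},\qquad A_0\triangleq\sup_{G\text{ on }(0,1]}\frac{f_G(0)}{J(G)},\qquad c_*\triangleq\tfrac12A_1\sqrt{A_0}.
$$

Take $\psi(r)=r^{-1}\mathbf 1\{|r|>2/3\}$, so that $\|\psi\|_2=\sqrt3$. For $G$ on $[1,\infty)$,

$$
-\int\psi f_G'=\int v^{-1}P(\sqrt v|\varepsilon_1|>2/3)\,dG\geq F(G)/2.
$$

Hence $A_1\le2\sqrt3$. For a probability measure on $(0,1]$, Lemma S.A.1 gives $J\geq1$, so $2f_G(0)=\int|f_G'|\le\sqrt J\le J$. Hence $A_0\le1/2$. The point mass at one gives $A_1\geq2\pi^{1/4}$ and $A_0\geq(2\pi)^{-1/2}$. These bounds place $c_*$ in the stated interval.

By rescaling,

$$
F(G)\le A_1s^{-1/4}\|f_G'\|_2\quad\text{for }G\text{ on }[s,\infty),\qquad f_G(0)\le A_0\sqrt K\,J(G)\quad\text{for }G\text{ on }(0,K]. \tag{S.5}
$$

Now let $G$ be on $[1,K]$, and write $f=f_G$ and $J=J(G)$. Since $f\le f(0)$, we have $\|f'\|_2^2\le f(0)J\le A_0\sqrt KJ^2$. Therefore $F(G)\le2c_*K^{1/4}J\le\sqrt6K^{1/4}J$.

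For the sharp upper bound, put $s=K^{1/4}$. Split $G$ into its restrictions $G_1$ to $[1,s]$ and $G_0$ to $(s,K]$, with densities $f_1$ and $f_0$. The derivatives $f_0'$ and $f_1'$ have the same sign, so (S.5) gives

$$
F(G_0)\le A_1K^{-1/16}\|f'\|_2=o(K^{1/4})J.
$$

Next, $f_1(r)\le f_1(0)e^{-r^2/(2s)}$ and $f_0(r)\geq f_0(0)e^{-r^2/(2s)}$, which imply $f_0(0)f\le f(0)f_0$. Using $f'^2\geq f_1'^2+f_0'^2$ and (S.5),

$$
f(0)J\geq\|f_1'\|_2^2+f_0(0)J(G_0)\geq\|f_1'\|_2^2+\frac{f_0(0)^2}{A_0\sqrt K}.
$$

Write $f(0)=f_1(0)+f_0(0)$ and maximize over $f_0(0)$ to obtain

$$
\|f_1'\|_2^2\le f_1(0)J+\tfrac14A_0\sqrt KJ^2.
$$

Here $f_1(0)\le\sqrt s\,F(G)\le\sqrt6K^{3/8}J$. Thus $F(G_1)\le A_1\|f_1'\|_2\le(c_*+o(1))K^{1/4}J$, and $\limsup K^{-1/4}\Phi_1(K)\le c_*$.

For the lower bound, fix measures $G_1$ and $G_0$ admissible in the definitions of $A_1$ and $A_0$, with densities $f_1$ and $f_0$. Fix also $t>0$. Put

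$$
g(r)=K^{-1/2}f_0(r/\sqrt K),\qquad f=g+tK^{-3/4}f_1.
$$

For large $K$, $f=f_G$ for a measure $G$ on $[1,K]$ with $F(G)\geq tK^{-3/4}F(G_1)$. We have $|g'/g|\le C|r|/K$ and $f_0(r/\sqrt K)\geq f_0(0)e^{-Cr^2/K}$. Expanding the square and using dominated convergence,

$$
KJ(G)\le K\int\frac{f'^2}{g}=J(G_0)+O(K^{-3/4})+t^2\int\frac{f_1'(r)^2}{f_0(r/\sqrt K)}\,dr\ \longrightarrow\ J(G_0)+\frac{t^2\|f_1'\|_2^2}{f_0(0)}.
$$

Optimizing over $t$ yields

$$
\liminf_{K\to\infty}K^{-1/4}\Phi_1(K)\geq\frac12\,\frac{F(G_1)}{\|f_1'\|_2}\left(\frac{f_0(0)}{J(G_0)}\right)^{1/2}.
$$

The supremum of the right side is $c_*$. $\square$

*Proof of part (ii).* For $m=2$, $F(G)=2\pi f_G(0)$. Write $\sqrt{f_G(r)}=u(|r|)$ and $E_{a,b}\triangleq\int_a^bu'(t)^2t\,dt$. Then $J(G)=8\pi E_{0,\infty}$, so

$$
\frac{2F(G)}{J(G)}=\frac{u(0)^2}{2E_{0,\infty}}.
$$

We bound the decrease of $u$ on three intervals. Let $R=2\sqrt K$.

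On $[0,1]$, write $-u'(t)=tq(t)$, where $q=\int v^{-1}\phi_v\,dG/(2u)$. There $e^{-1/2}\le\phi_v/\phi_v(0)\le1$, so $e^{-1/2}q(0)\le q\le e^{1/4}q(0)$. Hence $(u(0)-u(1))^2\le e^{3/2}E_{0,1}$.

On $[1,R]$, the Cauchy–Schwarz inequality gives $(u(1)-u(R))^2\le E_{1,R}\log R$.

On $[R,\infty)$, use $-u'(t)\geq tu(t)/(2K)$ to obtain

$$
E_{R,\infty}\geq\frac{R^2}{2K}\int_R^\infty(-uu')=u(R)^2.
$$

Combining the three bounds by the Cauchy–Schwarz inequality, $u(0)^2\le(e^{3/2}+\log R+1)E_{0,\infty}$. This proves the upper bound.

For the lower bound, let $L=\log K>0$ and $G(dv)=2\pi\log(K/v)\,dv$ on $[1,K]$, so that $F(G)=\pi L^2$. Let $Z$ be the logarithm of a standard exponential variable. With $t=\log(|r|^2/2)$,

$$
f_G(r)=\int_0^L(L-w)e^{-e^{t-w}}dw=\mathbb E\,g_0(t-Z)\triangleq g(t),\qquad g_0(s)\triangleq\tfrac12\{(L-s^+)^+\}^2.
$$

The map $(a,b)\mapsto a^2/b$ is convex, and $g_0'^2/g_0=2\cdot\mathbf 1_{(0,L)}$ with the convention $0/0=0$. Therefore

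$$
J(G)=4\pi\int\frac{g'^2}{g}\,dt\le4\pi\int\frac{g_0'^2}{g_0}\,dt=8\pi L,
$$

and $2F(G)/J(G)\geq L/4$. $\square$

*Proof of part (iii).* Since $\int|r|^{-2}\phi_v=1/\{(m-2)v\}$,

$$
F(G)=\langle r/|r|^2,\psi_G\rangle_G\le\left(\frac{F(G)}{m-2}\right)^{1/2}J(G)^{1/2}.
$$

Hence $\Phi_m(K)\le m/(m-2)$. Conversely, for $a>m/2-1$,

$$
(1+|r|^2)^{-a}=\frac1{\Gamma(a)}\int_0^\infty s^{a-1}e^{-s}\left(\frac\pi s\right)^{m/2}\phi_{1/(2s)}(r)\,ds.
$$

This is $f_G$ for a possibly infinite measure $G$, and direct integration gives

$$
F(G)=\frac{2\pi^{m/2}\Gamma(a+1-m/2)}{\Gamma(a)},\qquad J(G)=\frac{2ma^2\pi^{m/2}\Gamma(a+1-m/2)}{\Gamma(a+2)}.
$$

Thus $mF(G)/J(G)=(a+1)/a$. Restrict $G$ to $[K^{-1/2},K^{1/2}]$ and let $K\to\infty$. Then $F$ converges monotonically, and $J$ converges by dominated convergence using (S.2). After rescaling, $\lim_K\Phi_m(K)\geq(a+1)/a$. Now let $a\downarrow m/2-1$. $\square$

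Since $\Phi_m\geq1$, the theorem implies that $\Phi_m(K)\asymp\varrho_m(K)$ on $[1,\infty)$.

### S.A.4 Proof of Theorem 3.1

*Upper bound.* Work under $\widetilde P$ on $\mathcal E_T$, with $T$ so large that $\max_i|b_i|\le1$. Write $\varrho=\varrho_m(\widetilde K)$ and $\psi^\circ(r)=g(r)r$.

Consider one post-break spell, and let $k$ index its coordinates. Its variances lie in $[v,K_0v]$, where $v\geq1$ is the smallest. Put $D=\sum_kb_k^2/\sigma_k^2\asymp|b|^2/v$ and $\chi=b'\psi^\circ(r)$. Let $\mathbb E_k$ denote expectation with the mean of $r_k$ set to zero. The function $g$ is nonnegative and even in each coordinate, so

$$
\widetilde{\mathbb E}[b_kr_kg]=e^{-b_k^2/(8\sigma_k^2)}\,\mathbb E_k\!\left[b_kr_kg\,\sinh\frac{b_kr_k}{2\sigma_k^2}\right]\geq e^{-1/8}\frac{b_k^2}{2\sigma_k^2}\,\mathbb E_k[r_k^2g].
$$

With probability bounded away from zero, $r_k^2\geq v$ and $|r|^2\le Cv$. Summing over $k$ therefore gives

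$$
\widetilde{\mathbb E}\chi\geq c_1D(1+\eta\sqrt v). \tag{S.6}
$$

The density of $r$ is at most $v^{-m/2}$, so

$$
\widetilde{\mathbb E}\frac1{1+|r|^2}\le\frac1v+v^{-m/2}\int_{|r|^2\le v}\frac{dr}{1+|r|^2}\le C\frac{\omega(v)}v,
$$

where $\omega(v)$ equals $\sqrt v$, $1+\log v$ and $1$ for $m=1$, $m=2$ and $m\geq3$. It follows that

$$
\widetilde{\mathbb E}\chi^2\le C|b|^2\{\omega(v)/v+\eta^2\}. \tag{S.7}
$$

Suppose first that $v\le\widetilde K$. If $m\geq2$, then $\omega(v)\le\varrho$. If $m=1$, then $\omega(v)+\eta^2v\le2\sqrt v=2\varrho\eta\sqrt v$. In both cases (S.6)–(S.7) give $\widetilde{\mathbb E}\chi^2\le C\varrho\,\widetilde{\mathbb E}\chi$.

Suppose next that $v>\widetilde K$. Since $\omega(v)/v$ is decreasing, (S.7) gives $\widetilde{\mathbb E}\chi^2\le C\varrho^2|b|^2/\widetilde K$.

Take $a=c_2/\varrho$ with $c_2$ small. We have $|\chi|\le3/2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Thus, for spell $i$,

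$$
\widetilde{\mathbb E}e^{-a\chi_i}\le\exp\{-ac_1D_i/2+e_i\},
$$

where $e_i=C|b_i|^2/\widetilde K$ if the smallest variance of the spell exceeds $\widetilde K$, and $e_i=0$ otherwise. The first case requires $K>\widetilde K$, hence $\widetilde K\geq T|\widetilde\delta|^2$. Therefore $\sum_ie_i\le C$.

Let spell $i_0$ contain $T_b^0$. If the minimizer defining $\check T_b$ is $j>i_0$, then $\sum_{i_0<i\le j}\chi_i\le0$. Apply Ville's inequality to

$$
\exp\sum_{i_0<i\le j}\left(-a\chi_i+ac_1D_i/2-e_i\right).
$$

The probability that some $j>i_0$ has both $\sum_{i_0<i\le j}\chi_i\le0$ and $\sum_{i_0<i\le j}D_i>\varrho x$ is at most $Ce^{-cx}$. Since $\psi^\circ$ is odd, the same argument applies to the left of $i_0-1$.

Let $\widetilde d$ be (2.2) with $\widetilde\delta$ in place of $\delta$. Spell $i_0$ adds at most one to it, so

$$
\widetilde P\{\widetilde d(\check T_b,T_b^0)>1+\varrho x\}\le Ce^{-cx}.
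$$

Finally, $d\le2\widetilde d+CQ$, and $\varrho\asymp\varrho_m(K^*)$ on $\mathcal E_T$. Lemma S.A.2 gives the upper bound.

*Lower bound.* Fix the coefficients, and now let $b_i=\mathbf X_i\delta$. Let $G$ attain $\Phi\triangleq\Phi_m(K^*)$, and put $I_i=|b_i|^2J(G)/m$. By Lemma S.A.1, $|b_i|^2/K^*\le I_i\le|b_i|^2=o(1)$. Since $K^*\le T\delta_T^2$, the spells inside $[\tau T,(1-\tau)T]$ have $\sum I_i\geq c_0$ for a constant $c_0\in(0,1/4]$.

We can therefore choose admissible spell boundaries $t_0<t_*<t_1$ such that $\sum I_i\le c_0$ over $(t_0,t_1]$, while $\sum I_i\geq c_0/5$ over each of $(t_0,t_*]$ and $(t_*,t_1]$. Draw the spell variances in $(t_0,t_1]$ independently from $G$, and set all other variances to one. By radial symmetry,

$$
\int\left(\sqrt{f_G(r-b_i)}-\sqrt{f_G(r)}\right)^2dr\le\int\left(b_i'\nabla\sqrt{f_G}\right)^2=\frac{I_i}{4}.
$$

Squared Hellinger distances are subadditive over products. The laws of the data under the dates $t_0$ and $t_1$ are thus within $\sqrt{c_0/4}\le1/4$ in total variation. For any estimator, either $P_{t_0}(\overline T_b>t_*)\geq3/8$ or $P_{t_1}(\overline T_b\le t_*)\geq3/8$.

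Each of $d(t_0,t_*)$ and $d(t_*,t_1)$ has a mean $\mu\geq c_0\Phi/5$ and a variance at most $\mu\max_i|b_i|^2$. By Chebyshev's inequality, both exceed $c_0\Phi/10$ with probability $1-o(1)$. Under one of the two dates, the risk averaged over the variances is therefore at least $(3/8-o(1))(c_0\Phi/10)^2$. Theorem 4.2 gives $\Phi\asymp\varrho_m(K^*)$. $\square$

### S.A.5 Proof of Proposition 5.1

It suffices to consider an arbitrary sequence of parameters in $\Theta_T(K)$ and to work on $\mathcal E_T$. Let block $j_0$ contain $T_b^0$. For $0\le j\le M$, set

$$
u_j\triangleq\sum_{i\le j}I_i-\sum_{i\le j_0}I_i,\qquad \widehat u_j\triangleq H_j-H_{j_0},\qquad V_j\triangleq S_j-S_{j_0}.
$$

By (S.4), both $-u_0$ and $u_M$ are at least $cT\delta_T^2$, which tends to infinity.

*Step 1: a global bound.* Define

$$
U\triangleq\max_j\left\{\big|V_j+|u_j|/2\big|+|\widehat u_j-u_j|-|u_j|/4\right\}\geq0.
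$$

For $j>j_0$ and each of the four choices of signs, consider

$$
\chi_j=\pm(-\Xi_j+I_j/2)\pm(\Xi_j^2-I_j)-I_j/4.
$$

These variables are independent across blocks and uniformly small. By Lemma S.A.3,

$$
\widetilde{\mathbb E}e^{\chi_j/4}=1+I_j\left(-\tfrac1{16}+\tfrac1{32}+o(1)\right)\le1.
$$

The same holds for $j<j_0$ with $\Xi_j$ in place of $-\Xi_j$, and block $j_0$ contributes $o(1)$. Ville's inequality gives $\widetilde P(U>x)\le Ce^{-x/4}$. By Lemma S.A.2,

$$
P(U>x,\mathcal E_T)\le Ce^{-cx}. \tag{S.8}
$$

The definition of $U$ implies

$$
-\tfrac34|u_j|-U\le V_j\le-\tfrac14|u_j|+U,\qquad \tfrac34|u_j|-U\le|\widehat u_j|\le\tfrac54|u_j|+U. \tag{S.9}
$$

Let $\mathscr V_T(s)\triangleq\widehat S(H_{j_0}+s)-S_{j_0}$ on $(\widehat u_0,\widehat u_M]$. Since $\Xi_j^2\le1$ for large $T$, (S.9) yields

$$
-|s|-2U-1\le\mathscr V_T(s)\le-|s|/5+2U+1. \tag{S.10}
$$

Put $\overline s=\overline H-H_{j_0}$. If $H_M>1$, the domain of $\mathscr V_T$ meets $[-1,1]$ in a set of length at least one, so $\int e^{\mathscr V_T}\geq e^{-2U-2}$. For every $y\geq0$,

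$$
|\overline s|\le y+e^{4U+3}\int_{|s|>y}|s|e^{-|s|/5}ds\le y+Ce^{4U-y/10}.
$$

Taking $y=40U$ gives $|\widehat u_{\widehat\jmath}|\le|\overline s|+1\le C(1+U)$. If $H_M\le1$, then $|\widehat u_{\widehat\jmath}|\le1$. In either case (S.9) gives

$$
|u_{\widehat\jmath}|\le C(1+U). \tag{S.11}
$$

*Step 2: local convergence.* Fix $A>0$. By Lemma S.A.3, the increments of $V_j$ away from block $j_0$ satisfy (S.1) under $\widetilde P$, independently on the two sides. The step function with values $V_j$ at $u_j$ therefore converges weakly to $\mathscr V$ on $[-A,A]$. Also $\Xi_j^2$ has mean $I_j(1+o(1))$ and variance $o(I_j)$ for $j\ne j_0$. Kolmogorov's inequality gives $\max_{|u_j|\le A}|\widehat u_j-u_j|\to0$ in probability.

These statements involve $O(\delta_T^{-2})$ consecutive observations. By Assumption 2.1 and Lemma S.A.2(i), the conditional Kullback–Leibler divergence between $P$ and $\widetilde P$ for those observations is $O(T^{-\gamma})$. Both statements thus hold under $P$. Since $\widehat u_j$ is monotone and $\mathscr V$ is continuous, $\mathscr V_T\Rightarrow\mathscr V$ uniformly on compact sets.

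*Step 3: conclusion.* By (S.8) and (S.10), the integrals of $e^{\mathscr V_T}$ and $|s|e^{\mathscr V_T}$ outside $[-A,A]$ tend to zero in probability as $A\to\infty$, uniformly in large $T$. Hence $\overline s\Rightarrow\xi$. By (S.11) and Step 2, $u_{\widehat\jmath}-\overline s\to0$ in probability. The bounds (S.8) and (S.11) give uniform integrability, so

$$
\mathbb E[u_{\widehat\jmath}^2;\mathcal E_T]\to\mathbb E\xi^2=16\zeta(3).
$$

Since $|\widetilde\delta-\delta|=o(\delta_T)$, the sum of $(x_k'\delta)^2/\sigma_k^2$ over block $j$ is $D_j(1+o(1))$. By (S.4),

$$
d(\widehat T_b,T_b^0)\le(1+o(1))\,\Phi_m(K)\,|u_{\widehat\jmath}|+o(1).
$$

This proves the proposition. $\square$

### S.A.6 Proof of Theorem 4.1

The upper bound is Proposition 5.1. For the lower bound, fix the coefficients and treat them as known. Let $G$ attain $\Phi\triangleq\Phi_m(K)$, and draw the $v_i$ independently from $G$. Put $b_i=\mathbf X_i\delta$ and $I_i=|b_i|^2J(G)/m$.

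Fix $A>0$. Let $i_0=\lceil\tau n\rceil$ and $u_i=\sum_{i_0<j\le i}I_j$, and let $i_1$ be the last index with $u_{i_1}\le A$. Then $u_{i_1}\to A$, and the dates $mi$ with $i_0<i\le i_1$ are admissible for large $T$. Independently of the variances, draw $a$ uniformly from $(0,u_{i_1}]$. Set $T_b^0=m\iota$, where $\iota$ is the first index with $u_\iota\geq a$.

Moving an estimate into the range of these dates does not increase its loss. Rounding it to a spell boundary changes $d$ by $o(1)$. We may thus assume that $\overline T_b=m\overline\imath$ with $i_0<\overline\imath\le i_1$.

We have $\mathbb E(|b_i|^2/v_i)=\Phi I_i$ and $\sum_{i_0<i\le i_1}|b_i|^4\to0$. Doob's inequality gives

$$
\max_{i_0<i,j\le i_1}\big|d(mi,mj)-\Phi|u_i-u_j|\big|\to0\quad\text{in }L^2.
$$

The Bayes risk is therefore at least $\Phi^2\,\mathbb E(\overline u-u_\iota)^2-o(1)$, where $\overline u$ is the posterior mean of $u_\iota$.

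After integrating out the variances, the error vectors $e_i$ of the spells are i.i.d. with density $f_G$. Moving the candidate date one spell further from the truth changes the log-likelihood by

$$
\chi_i=\log f_G(e_i\pm b_i)-\log f_G(e_i).
$$

The ratio of a derivative of $f_G$ to $f_G$ is an average of the corresponding ratios for $\phi_v$, $v\in[1,K]$. Hence the derivatives of $\log f_G$ up to order three are bounded by $C(1+|r|)^3$. Also $\mathbb E\psi_G(e_i)=0$, and both $\mathbb E\psi_G(e_i)\psi_G(e_i)'$ and $-\mathbb E\nabla^2\log f_G(e_i)$ equal $J(G)/m$ times the identity. Taylor's formula gives

$$
\mathbb E\chi_i=-\tfrac12I_i+O(|b_i|^3),\qquad \mathbb E\chi_i^2=I_i+O(|b_i|^3),\qquad \mathbb E|\chi_i|^3=O(|b_i|^3).
$$

Thus (S.1) holds. Given $a\in(0,A)$, the invariance principle and the continuous mapping theorem yield $\overline u-u_\iota\Rightarrow\xi_{[-a,A-a]}$. Here $\xi_{\mathcal I}$ is defined like $\xi$, with both integrals restricted to $\mathcal I$. By Fatou's lemma,

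$$
\liminf_{T\to\infty}\ \inf_{\overline T_b}\sup_{\Theta_T(K)}\mathbb E\,d(\overline T_b,T_b^0)^2\geq\Phi^2\int_0^1\mathbb E\,\xi^2_{[-At,A(1-t)]}\,dt.
$$

As $A\to\infty$, $\xi_{[-At,A(1-t)]}\to\xi$ almost surely for each $t\in(0,1)$. A second application of Fatou's lemma gives the lower bound $16\zeta(3)\Phi^2$. $\square$

### S.A.7 Proof of Proposition 5.2

Take $T_b^0=\lfloor T/2\rfloor$ and $\delta=\delta_T$. Draw the $v_i$ independently and uniformly from $\{1,K\}$. The errors are then $m$-dependent martingale differences with variance $(K+1)/2$ and bounded moments of all orders. For such errors and shifts satisfying Assumption 2.2, the shrinking-shift theorem of Bai (1997) states that

$$
\frac{2\delta_T^2}{K+1}\,(\widehat T_b^{\mathrm{LS}}-T_b^0)\Rightarrow\operatorname{argmax}\mathscr V.
$$

By Kolmogorov's inequality, for each fixed $A$,

$$
d(t,T_b^0)=\frac{K+1}{2K}\,\delta_T^2\,|t-T_b^0|+o_p(1)
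$$

uniformly over $|t-T_b^0|\le A\delta_T^{-2}$. Hence

$$
d(\widehat T_b^{\mathrm{LS}},T_b^0)\Rightarrow\frac{(K+1)^2}{4K}\,|\operatorname{argmax}\mathscr V|.
$$

The maximal risk is at least the risk averaged over the variances. Fatou's lemma completes the proof. $\square$

### S.A.8 Proof of Proposition 6.1

Use the notation of Section S.A.5 along an arbitrary sequence of parameters. We have $T_b^0\in\mathcal C_\alpha$ exactly when $\max_jV_j\le c_\alpha$. Step 2 and (S.8)–(S.9) give $\max_jV_j\Rightarrow\max\mathscr V$. The maxima of $\mathscr V$ over the two half-lines are independent standard exponential variables. The coverage therefore tends to $(1-e^{-c_\alpha})^2=1-\alpha$.

As in Step 3, the size of $\mathcal C_\alpha$ is at most $(1+o(1))\Phi_m(K)\sum I_j$, where the sum is over the retained blocks. This sum is the Lebesgue measure of the set on which the step function of Step 2 is within $c_\alpha$ of its maximum. By (S.9), every retained block has $|u_j|\le4(U+c_\alpha)$. The set is thus bounded in probability, and its measure is uniformly integrable by (S.8). Almost surely all level sets of $\mathscr V$ are Lebesgue null, since $\mathscr V$ has an occupation density. The continuous mapping theorem gives

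$$
\sum I_j\Rightarrow\mathrm{Leb}\{s:\mathscr V(s)\geq\max\mathscr V-c_\alpha\},
$$

and the bound on the expected size follows. $\square$
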